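# Logarithmic Corrections to Path-Norm Bounds for Residual Networks with General Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ma and Wu controlled residual networks with a general activation function $\sigma$ by a path norm that charges a factor $c$ for each nonlinearity, and obtained estimates of order $n^{-1/2}$. We determine how far this order can be improved when the input dimension $d$ is fixed and the network size is free. For $d\ge5$ it can be improved by a power of $\ln n$, and by no more. For sigmoid, tanh and other saturating activations, the minimax regression error over the unit ball is
$$n^{-1/2}(\ln n)^{-\beta+o(1)},\qquad \beta=\frac{\ln(c/r_\sigma)}{\ln(d/4)},$$
where $2r_\sigma$ is the length of the range of $\sigma'$. Path-norm regularization attains this rate. For the other non-affine activations covered by their theory, we place the exponent in an explicit interval. For the sine activation the same formula holds with $d/2$ in place of $d/4$.

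## 1 Introduction

A norm bound on a neural network gives statistical guarantees that do not depend on the size of the network. Li, Ma and Wu [11] developed such a bound for residual networks whose activation need not be homogeneous. Their norm sums over all paths and multiplies each path by a weight $c$ for every nonlinearity it crosses. Its unit ball has Rademacher complexity $O(\sqrt{\ln d/n})$, which leads to a priori estimates of order $n^{-1/2}$.

It is natural to ask whether this order is right for a fixed input dimension. For two-layer ReLU networks it is too large by a power of $n$, by the entropy bounds of [16]. One might expect the same for residual networks, since long paths are penalized exponentially. We show that for $d\ge5$ the gain is only a power of $\ln n$, and that the power depends on the weight and on the activation.

The analysis has two parts. First, we show that one more layer turns a network resolving a grid of side $N$ into one resolving a grid of side nearly $N^{d/4}$. This multiplies the ratio of the norm to the square root of the number of cells by $c/r_\sigma$. Second, we prove a converse for arbitrary networks and arbitrary samples.

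### 1.1 Our contribution

We estimate three quantities attached to the norm of [11]:

- the smallest norm that suffices to fit every labeling of $n$ points;
- the local Gaussian complexity of the unit ball;
- the minimax regression error over the unit ball.

For saturating activations, and for activations whose slopes have a symmetric range, we find the exact power of $\ln n$ in all three (Theorems 3 and 7). For ReLU-like activations a gap remains. For ReLU with the weights of [11], our two exponents differ by less than five percent.

It follows that the regularization parameter can be taken below the threshold required in [11]. It also follows that the function space induced by the norm depends on $c$, although at any fixed depth all weights give equivalent norms.

### 1.2 Related work

Path norms were used for capacity control in [15], and the weighted version for residual ReLU networks is from [7]. Bounds with mild dependence on depth appear in [8, 3]. Nakhleh and Nowak [14] extend such bounds to many activations through the rescalings $\sigma(tz)/t$, which we also use. These bounds yield the rate $n^{-1/2}$ at best. The minimax lower bounds of this order in [10] require the dimension or the inner weights to grow with $n$.

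In fixed dimension, Siegel and Xu [16] found the entropy exponent $2d/(d+3)$ of the two-layer ReLU ball. The closest work to ours is by Maiale [12]. He shows that ReLU networks with two hidden layers and bounded norm approximate Hölder balls of every order above $\frac{d+3}2-\frac{d-1}{4d+2}$. This raises the entropy lower bound, but leaves a polynomial gap to the upper bound. His second layer modulates the amplitude of a ridge function. Our construction also uses amplitude modulation. We apply it to Walsh functions, iterate it about $\ln\ln n$ times, and track the constant lost at each step.

The upper bound borrows several ideas. Removing a subspace before taking a convex hull is standard in entropy estimates [2, 16]. Our partitions combine Minty's parametrization [13] with a minimax form of the reweighting argument of [6]. Boedihardjo [4] proved a contraction inequality that is uniform over Lipschitz functions. We need a variant with leading constant close to one.

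**Notation.** Let $X=[-1,1]^d$ and $\tilde x=(x^T,1)^T$. Constants $C$ may depend on $\sigma,c,d$ and on a small parameter $\eta$, but not on the sample or the network. Given $x_1,\dots,x_n\in X$, we identify a function with its vector of values and write
$$\langle f,g\rangle_n=\frac1n\sum_i f(x_i)g(x_i),\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \|f\|_{\max}=\max_i|f(x_i)|.$$
The Gaussian complexity of a class $S$ is $G(S)=\mathbb E\sup_{f\in S}n^{-1/2}\sum_i\xi_if(x_i)$, where the $\xi_i$ are independent standard normal variables. We write $\operatorname{aconv}$ for the absolutely convex hull.

## 2 Preliminaries

The networks of [11] are
$$h_0=V\tilde x,\qquad h_l=h_{l-1}+U_l\sigma(W_lh_{l-1}),\qquad f(x;\theta)=\alpha^Th_L .$$
Their norm [11, Definition 1] is $\|\theta\|=|\alpha|^T\nu_L$, where absolute values are taken entrywise and
$$\nu_0=|V|\mathbf 1,\qquad \nu_l=\nu_{l-1}+|U_l|\big(c|W_l|\nu_{l-1}+\mathbf 1\big).$$
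Let $\mathcal K$ be the closure in $C(X)$ of the networks with $\|\theta\|\le1$, of any depth and any widths. Let $\|\cdot\|_{\mathcal K}$ be the gauge of $\mathcal K$.

Equivalently, $\mathcal K$ is the closure of $\bigcup_l K_l$, where
$$K_0=\{w^T\tilde x:\|w\|_1\le1\},\qquad K_{l+1}=\operatorname{aconv}\Big(K_0\cup\Big\{\frac{\sigma(tg)}{ct+1}:g\in K_l,\ t\ge0\Big\}\Big).$$
Indeed, by induction the $j$th coordinate of $h_l$ lies in $\nu_{l,j}K_l$. Conversely, an element of $K_l$ is realized by giving each input and each neuron its own skip coordinate. In particular $\mathcal K$ is absolutely convex, and
$$\|w^T\tilde x\|_{\mathcal K}\le\|w\|_1,\qquad \|\sigma(f)\|_{\mathcal K}\le c\|f\|_{\mathcal K}+1. \tag{1}$$

Throughout, $\sigma$ is Lipschitz and not affine. Write
$$[\operatorname{ess\,inf}\sigma',\ \operatorname{ess\,sup}\sigma']=[m_\sigma-r_\sigma,\ m_\sigma+r_\sigma],$$
so that the Lipschitz constant is $L_\sigma=|m_\sigma|+r_\sigma$. We assume one of the following.

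- **Case $s=2$.** The derivative $\sigma'$ has finite total variation $T_\sigma$, and $c>L_\sigma+T_\sigma/2$.
- **Case $s=1$.** The function $\sigma$ is periodic, and $c>L_\sigma$.

The first case contains the setting of [11]. There $c>4\gamma(\sigma)+1$, and the constant $\gamma(\sigma)$ dominates both $L_\sigma$ and $T_\sigma$.

We call $\sigma$ *saturating* if $s=2$, $\sigma$ is bounded and $\sigma'$ is Lipschitz. Then $\sigma'(\pm\infty)=0$, so $T_\sigma\ge2L_\sigma$ and hence $c>2L_\sigma$.

## 3 Representing one-dimensional functions by general activation functions

The method of [11] represents $\sigma$ by other neurons. We need the opposite direction, in which $\sigma$ represents a given function.

**Lemma 1.** *If $u$ is smooth and supported in $[-2,2]$, then*
$$\|u(f)\|_{\mathcal K}\le C\|u\|_{C^3}(\|f\|_{\mathcal K}+1).$$
*When $s=1$, this also holds for smooth $u$ of period $2$.*

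An unspecified constant lost at every layer would change our exponents. The next lemma gives a gate with two exact slopes at almost the price of one neuron.

**Lemma 2.** *For every $\eta>0$ there are a function $\tilde\sigma$, points $z_+,z_-$, and numbers $\epsilon_0>0$, $\tilde m$ and $\tilde r\ge r_\sigma/(1+\eta)$ such that*
$$\tilde\sigma(z_\pm+z)=\tilde\sigma(z_\pm)+(\tilde m\pm\tilde r)z\quad\text{for }|z|\le\epsilon_0,$$
$$\|\tilde\sigma(f)\|_{\mathcal K}\le(1+\eta)c\|f\|_{\mathcal K}+C .$$

Both lemmas are proved in Appendix B.

## 4 Residual neural networks

Let $Q_n$ be the infimum of all $Q$ such that, on some set of $n$ points of $X$, every labeling by $\pm1$ is interpolated by a function in $Q\mathcal K$. The Rademacher bound [11, Theorem 6] gives $Q_n\ge\sqrt n/C$. Define also the local complexity
$$\omega_n=\sup_{x_1,\dots,x_n\in X}G\big(\{f\in\mathcal K:\|f\|_n\le n^{-1/5}\}\big).$$
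Put $\kappa=d/(2s)$. For $\kappa>1$, let
$$\beta=\frac{\ln(c/r_\sigma)}{\ln\kappa},\qquad 
\beta_0=\begin{cases}\beta&\text{if $\sigma$ is saturating},\\[1mm] \dfrac{\ln\big((c-|m_\sigma|)/r_\sigma\big)}{\ln\kappa}&\text{otherwise}.\end{cases}$$
Then $0<\beta_0\le\beta$, with equality when $\sigma$ is saturating or $m_\sigma=0$.

**Theorem 3.** *If $d>2s$, then as $n\to\infty$,*
$$(\ln n)^{-\beta-o(1)}\le\frac{\sqrt n}{Q_n}\le2\omega_n\le(\ln n)^{-\beta_0+o(1)}.$$
*If $d=2s$, then $\sqrt n/Q_n$ and $\omega_n$ are both $\exp(-\Theta(\sqrt{\ln n}))$.*

**Table 1.** The exponents for common activations.

| $\sigma$ | Sigmoid | Tanh | Absolute value | Sine | ReLU, softplus |
|---|---|---|---|---|---|
| Range of $c$ | $c>1/2$ | $c>2$ | $c>2$ | $c>1$ | $c>3/2$ |
| $\kappa$ | $d/4$ | $d/4$ | $d/4$ | $d/2$ | $d/4$ |
| $\beta\ln\kappa$ | $\ln(8c)$ | $\ln(2c)$ | $\ln c$ | $\ln c$ | $\ln(2c)$ |
| $\beta_0\ln\kappa$ | $\ln(8c)$ | $\ln(2c)$ | $\ln c$ | $\ln c$ | $\ln(2c-1)$ |

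The theorem rests on two propositions, proved in Appendices C.1 and C.2. A *step function of level $j$* is a function that is constant on each dyadic cube of side $2^{-j}$ in $[0,1]^d$.

**Proposition 4.** *There is a set $E\subset[0,1]^d$ of volume at least $1/2$ with the following property. At least half of the $\pm1$-valued step functions of level $j$ agree on $E$ with some $f$ satisfying $|f|\le1$ and*
$$\|f\|_{\mathcal K}\le 2^{dj/2}\cdot\begin{cases}j^{\beta+o(1)},&d>2s,\\ e^{C\sqrt j},&d=2s.\end{cases}$$

**Proposition 5.** *On every sample, $G(\mathcal K)\le C$. Moreover, $\omega_n\le(\ln n)^{-\beta_0+o(1)}$ if $d>2s$, and $\omega_n\le Ce^{-\sqrt{\ln n}/C}$ if $d=2s$.*

*Proof of Theorem 3.* Let $k=2^{dj}$. Call a cube of level $j$ *good* if at least a quarter of its volume lies in $E$. There are $k'\ge k/3$ good cubes, and Proposition 4 realizes at least half of the sign patterns on them. By the Sauer–Shelah lemma, all patterns are realized on some $\lfloor k'/2\rfloor$ good cubes. Pick a point of $E$ in each, and take the least $j$ with $k\ge6n$. This gives the upper bound on $Q_n$.

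Now suppose that $Q\mathcal K$ interpolates all labelings of $n$ points. The interpolants divided by $Q$ lie in $\mathcal K$, have empirical norm $1/Q$, and have Gaussian complexity $\sqrt{2n/\pi}/Q$. Since $G(\mathcal K)\le C$, we get $1/Q\le n^{-1/5}$ for large $n$. Hence $\sqrt n/Q\le2\omega_n$, and Proposition 5 finishes the proof. ∎

**Remark.** The threshold $d=2s$ is sharp. By Lemma 9 below, $\mathcal K$ consists of Lipschitz functions, and for $s=2$ of differences of Lipschitz convex functions. Its entropy in the uniform norm is therefore $O(\epsilon^{-d/s})$ [5, 19]. For $d<2s$, Dudley's integral then makes $\omega_n$ polynomially small.

### 4.1 Function space

The set $\mathcal K$ is closed, bounded and absolutely convex in $C(X)$. Its span is thus a Banach space $\mathcal R_{\sigma,c}$ with norm $\|\cdot\|_{\mathcal K}$. It is a natural candidate for the residual function space sought in [11].

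**Corollary 6.** *Let $d>2s$ and $c'>c$. Then $\mathcal R_{\sigma,c'}\subsetneq\mathcal R_{\sigma,c}$ if $\sigma$ is saturating or if $c'>c+|m_\sigma|$.*

*Proof.* The inclusion is continuous. If it were onto, the two norms would be equivalent, and the two sequences $Q_n$ would have the same order. But $\beta_0(c')>\beta(c)$, which contradicts Theorem 3. ∎

### 4.2 A priori estimates

Let $x_i$ be independent samples from a distribution $\mu$ on $X$. Let $y_i=f^*(x_i)+\varepsilon_i$, where $f^*\in\mathcal K$ and the noise is independent and standard normal. Let $\hat\theta_n$ minimize
$$\frac1{2n}\sum_{i=1}^n\big(f(x_i;\theta)-y_i\big)^2+\lambda\|\theta\|$$
over networks of all sizes, up to an additive error $\lambda$.

**Theorem 7.** *Let $d>2s$ and $\eta>0$.*

*(i) Take $\lambda=n^{-1/2}(\ln n)^{-\beta_0+\eta}$. With probability tending to one, uniformly in $\mu$ and $f^*\in\mathcal K$,*
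$$\|f(\cdot;\hat\theta_n)-f^*\|^2_{L^2(\mu)}\le Cn^{-1/2}(\ln n)^{-\beta_0+\eta}.$$

*(ii) Let $\mu$ be uniform on $X$. Then, with the infimum taken over all estimators,*
$$\inf_{\hat f}\sup_{f^*\in\mathcal K}\mathbb P\Big(\|\hat f-f^*\|^2_{L^2(\mu)}\ge n^{-1/2}(\ln n)^{-\beta-\eta}\Big)\to1 .$$

The proof is in Appendix C.3.

**Remark.** Proposition 9 of [11] requires $\lambda$ of order at least $n^{-1/2}$. It is stated for two-layer targets, but its proof uses only that the target is approximated by networks of bounded norm. Theorem 7 concerns this full class of targets. Noise is part of the setup of [11], although the estimates there are stated without it. It is essential in (ii), since for noiseless data the bounds of [17] give a rate close to $1/n$.

## 5 Conclusion

For $d\ge5$, the rate $n^{-1/2}$ attached to the weighted path norm is optimal up to a power of $\ln n$. We have found this power for saturating activations and for activations with $m_\sigma=0$. It depends on the activation through the oscillation of its slope.

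We have not closed the gap between $\beta_0$ and $\beta$ for ReLU. A saturating neuron is nonlinear at only one scale of its input, and our exact upper bound uses this fact. A ReLU neuron is nonlinear at every scale.

## Appendix A. Basic tools

For a centered Gaussian process $Y$, let $d_Y(a,b)^2=\mathbb E(Y_a-Y_b)^2$. For a pseudometric $\rho$ with covering numbers $N(\rho,\epsilon)$, let
$$\mathcal I(\rho)=\int_0^\infty\sqrt{\ln N(\rho,\epsilon)}\,d\epsilon .$$
Taking products of covers gives $\mathcal I(\rho+\rho')\le C(\mathcal I(\rho)+\mathcal I(\rho'))$. We use the following known facts. Those without a citation can be found in [19].

- **(F1) Sudakov–Fernique.** If $d_Z\le d_Y$, then $\mathbb E\sup Z\le\mathbb E\sup Y$.
- **(F2) Gaussian concentration.** Let $S_1,\dots,S_N$ be suprema of Gaussian processes, not necessarily centered, with variances at most $v^2$. Then $\mathbb E\max_jS_j\le\max_j\mathbb ES_j+v\sqrt{2\ln N}$.
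- **(F3)** [1] There is an absolute constant $C_0$ with the following property. If a $[-1,1]$-valued class has fat-shattering dimension at most $v\ge1$ at scale $\epsilon/C_0$, then $\ln N(\|\cdot\|_{\max},\epsilon)\le C_0v\ln^2(C_0n/\epsilon)$.
- **(F4)** [9] A class of sets of VC dimension at most $v$ has an $\epsilon$-cover of size $C_v\epsilon^{-v}$ in $L^1$ of any probability measure.
- **(F5) Symmetrization and contraction.** For a symmetric, uniformly bounded class $S$,
$$\mathbb E\sup_{f\in S}\big|\|f\|_{L^2(\mu)}^2-\|f\|_n^2\big|\le Cn^{-1/2}\,\mathbb E\,G(S).$$
- **(F6) Fano.** Any test among $N$ laws with pairwise Kullback–Leibler divergences at most $B$ has worst-case error probability at least $1-(B+\ln2)/\ln N$.

**Lemma 8.** *If $d_Z\le d_Y+\rho$, then $\mathbb E\sup Z\le(1+\eta)\mathbb E\sup Y+C\mathcal I(\rho)$.*

*Proof.* For $k\ge1$ let $\epsilon_k=2^{-k}\operatorname{diam}\rho$, and let $\pi_k$ map each index to a nearest point of a minimal $\epsilon_k$-net. Using independent standard normal variables, independent also of $Y$, put $R_a=\sum_k\epsilon_k\xi_{k,\pi_k(a)}$. Then $\mathbb E\sup R\le C\mathcal I(\rho)$.

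If $2\epsilon_k<\rho(a,b)\le4\epsilon_k$, then $\pi_k(a)\ne\pi_k(b)$. Hence $\rho\le3d_R$, and
$$d_Z^2\le(1+\eta)d_Y^2+9(1+1/\eta)d_R^2 .$$
Now apply (F1). ∎

## Appendix B. Proofs for Section 3

Since $\mathcal K$ is closed and convex, the triangle inequality for $\|\cdot\|_{\mathcal K}$ applies to integrals in $C(X)$.

### B.1 Proof of Lemma 1

Let $s=2$, and put $\psi(z)=\sigma(z+1)-2\sigma(z)+\sigma(z-1)$. This is the convolution of a tent function with the nonzero finite measure $\sigma''$. Thus $\psi\in L^1$ and $\hat\psi\not\equiv0$.

Choose a real Schwartz function $\chi$ with $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\int_0^\infty\hat\psi(t)\hat\chi(t)\,dt/t=1$. Write $\chi^t(z)=t\chi(tz)$. Fourier inversion gives Calderón's formula
$$u(z)=\int_0^\infty\!\!\int_{\mathbb R}\psi(t(z-y))\,(\chi^t*u)(y)\,dy\,dt .$$
By (1),
$$\|u(f)\|_{\mathcal K}\le C(\|f\|_{\mathcal K}+1)\int_0^\infty\!\!\int_{\mathbb R}(1+t+t|y|)\,|\chi^t*u|(y)\,dy\,dt .$$
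For $t\le1$, the inner integral is at most $C\|u\|_\infty$. For $t\ge1$, write $\chi=\zeta'''$ with $\zeta$ Schwartz. Then $\chi^t*u=t^{-3}\zeta^t*u'''$, and the inner integral is at most $Ct^{-2}\|u'''\|_\infty$. This proves the claim.

Let $s=1$. Then $\sigma$ has a nonzero Fourier coefficient at a nonzero frequency. Every sinusoid of that frequency and of unit amplitude is an integral of shifts of $\sigma$ over one period, against a bounded density. So
$$\|\cos(tf+b)\|_{\mathcal K}\le C(|t|\|f\|_{\mathcal K}+1).$$
The Fourier transform of $u$, or its Fourier coefficients, are bounded by $C\|u\|_{C^3}(1+|t|)^{-3}$. Fourier inversion finishes the proof. ∎

### B.2 Proof of Lemma 2

Let $\bar\sigma$ be the convolution of $\sigma$ with a smooth probability density of small support. By (1), $\|\bar\sigma(f)\|_{\mathcal K}\le c\|f\|_{\mathcal K}+C$. By Lebesgue differentiation, we can choose the density and points $z_\pm$ so that
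$$\bar\sigma'(z_+)-\bar\sigma'(z_-)\ge\frac{2r_\sigma}{1+\eta}.$$

Fix $\varphi\in C_c^\infty(-1,1)$ equal to one on $[-\frac12,\frac12]$. The functions
$$u_\pm(z)=\epsilon^{-2}\big[\bar\sigma(z_\pm+\epsilon z)-\bar\sigma(z_\pm)-\epsilon z\,\bar\sigma'(z_\pm)\big]\varphi(z)$$
are bounded in $C^3$ uniformly in $0<\epsilon\le1$. Set
$$\tilde\sigma(z)=\bar\sigma(z)-\sum_\pm\epsilon^2u_\pm\big((z-z_\pm)/\epsilon\big).$$
For small $\epsilon$, this function is affine with slope $\bar\sigma'(z_\pm)$ within distance $\epsilon/2$ of $z_\pm$. By Lemma 1, the corrections add at most $C\epsilon(\|f\|_{\mathcal K}+1)$ to the norm, with $C$ independent of $\epsilon$. Take $C\epsilon\le\eta c$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 4

In this subsection $x_k$ denotes the $k$th coordinate of $x$. Let $\gamma_i=1/(8di^2)$ and
$$E=\{x\in[0,1]^d:\operatorname{dist}(2^ix_k,\mathbb Z)\ge\gamma_i\text{ for all }i\ge1,\ k\le d\}.$$
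Its volume is at least $1-2d\sum_i\gamma_i>1/2$. On step functions, define the seminorm
$$[y]=\inf\{\|f\|_{\mathcal K}:f=y\text{ on }E\}.$$
Let $A_j=2^{-dj/2}\,\mathbb E\,[\xi]$, where $\xi$ is a step function of level $j$ with independent standard normal values. Then $A_0\le1$.

**(1) Walsh functions.** Choose $\varphi_i\in C_c^\infty(0,1)$ equal to one on $[\gamma_i,1-\gamma_i]$, with $\|\varphi_i\|_{C^3}\le Ci^6$. On $E$, the $i$th binary digit of $x_k$ equals $\sum_{v\text{ odd}}\varphi_i(2^ix_k-v)$.

By Lemma 1, this digit is realized on $E$ with norm at most $Ci^62^{si}$. For $s=2$, apply the lemma to each term with $0\le v<2^i$. For $s=1$, apply it to the whole periodic sum.

Fix $j<j'$. There are $M=2^{d(j'-j)}$ Walsh functions $w=(-1)^S$, where $S$ is the sum of a subset of the digits in positions $j+1,\dots,j'$. Compose the realization of $S$ with a sum of $dj'+1$ bumps, one at each possible value of $S$. By Lemma 1 we obtain a function $p_w$ with
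$$p_w=z_\pm\ \text{ on }E\cap\{w=\pm1\},\qquad\|p_w\|_{\mathcal K}\le C(j')^82^{sj'} .$$

**(2) One layer.** Let $y\ne0$ have level $j$, let $f=y$ on $E$, and put $b=\|y\|_\infty/\epsilon_0$. By Lemma 2,
$$b\big(\tilde\sigma(p_w+f/b)-\tilde\sigma(p_w)\big)=(\tilde m+\tilde rw)y\quad\text{on }E .$$
Consequently,
$$[(\tilde m+\tilde rw)y]\le(1+\eta)c\,[y]+C(j')^82^{sj'}\|y\|_\infty. \tag{2}$$

Let $\xi_w$ be independent standard Gaussian step functions of level $j$, one for each $w$. The Walsh transform is orthogonal, so $\xi=M^{-1/2}\sum_ww\,\xi_w$ is standard Gaussian of level $j'$. Also, $\xi'=M^{-1/2}\sum_w\xi_w$ is standard Gaussian of level $j$. We have
$$\tilde r\,\xi=M^{-1/2}\sum_w(\tilde m+\tilde rw)\xi_w-\tilde m\,\xi'.$$
Apply (2), and use $\mathbb E\|\xi_w\|_\infty\le Cj'$. This gives
$$A_{j'}\le\Big((1+\eta)^2\frac c{r_\sigma}+C2^{-d(j'-j)/2}\Big)A_j+C(j')^92^{sj'-dj/2}. \tag{3}$$
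In particular, every $A_j$ is finite.

**(3) Iteration.** Let $\kappa>1$. Fix $\kappa'\in(1,\kappa)$ and take $j=\lceil j'/\kappa'\rceil$. For large $j'$, (3) gives
$$A_{j'}\le(1+\eta)^3(c/r_\sigma)A_j+1 .$$
After $\ln j'/\ln\kappa'+O(1)$ steps the index is bounded. Since $\eta$ and $\kappa'$ are arbitrary, $A_j\le j^{\beta+o(1)}$.

Let $\kappa=1$. We reach level $j$ from level $0$ in at most $\lceil\sqrt j\rceil$ steps of length at most $\lceil\sqrt j\rceil$. Then (3) gives $A_j\le e^{C\sqrt j}$.

Finally, Jensen's inequality shows that a uniformly random sign function $y$ satisfies $\mathbb E\,[y]\le\sqrt{\pi/2}\,\mathbb E\,[\xi]$. Apply Markov's inequality. To ensure $|f|\le1$, compose with a fixed $u\in C_c^\infty(-2,2)$ such that $|u|\le1$ and $u(\pm1)=\pm1$. By Lemma 1 this costs only a constant factor in the bound. ∎

### C.2 Proof of Proposition 5

Fix a sample of size $n\ge2$.

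#### C.2.1 Normalization

Put $\sigma_t(z)=(\sigma(tz)-\sigma(0))/t$ for $t>0$, and define
$$\mathcal H_0=K_0,\qquad\mathcal H_{l+1}=\operatorname{aconv}\big(K_0\cup\{\sigma_t(g)/c:g\in\mathcal H_l,\ t>0\}\big),\qquad\mathcal H=\bigcup_l\mathcal H_l .$$
With $B=\max(1,|\sigma(0)|)$, the identity
$$\frac{\sigma(tBg)}{ct+1}=\frac{ct}{ct+1}\,B\,\frac{\sigma_{tB}(g)}c+\frac{\sigma(0)}{ct+1}$$
shows by induction that $K_l\subset B\mathcal H_l$. It therefore suffices to study $\mathcal H$. Its members are bounded by one on $X$ and are $1$-Lipschitz on $\mathbb R^d$.

For pairs $(t,g)$ and $(t',g')$ in $(0,\infty)\times\mathcal H$, define the pseudometrics
$$e=\sup_{[-1,1]}|\sigma_t-\sigma_{t'}|,\qquad D=e+\|g-g'\|_{\max}.$$
The $\sigma_t$ are uniformly Lipschitz and vanish at zero, so $\ln N(e,\epsilon)\le C/\epsilon$.

**Lemma 9.** *There is a constant $G_*$ with $G(\mathcal H)\le G_*$ on every sample, and $\mathcal I(D)\le C\ln^2n$. If $s=2$, then for each $f\in\mathcal H$ there is a $C$-Lipschitz function $v$ on $\mathbb R^d$ such that $v+f$ and $v-f$ are convex.*

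*Proof.* We have $\|\sigma_t(g)-\sigma_{t'}(g')\|_n\le L_\sigma\|g-g'\|_n+e$. Lemma 8 and (F2) give
$$G(\mathcal H_{l+1})\le(1+\eta)\frac{L_\sigma}{c}\,G(\mathcal H_l)+C.$$
The coefficient is below one for small $\eta$, which proves the first claim.

On a set of $k$ points shattered with margin $\epsilon$, we have $G(\mathcal H)\ge\epsilon\sqrt{2k/\pi}$. So the fat-shattering dimension is at most $C\epsilon^{-2}$. To bound $\mathcal I(D)$, use (F3) for $\epsilon\ge1/n$, and the volume bound $(C/\epsilon)^n$ for smaller $\epsilon$.

For the last claim we use the composition argument of [18]. Suppose $v\pm g$ are convex. Choose $\psi$ with $\psi''=|\sigma_t''|$ and $|\psi'|\le T_\sigma/2$, and let $R=L_\sigma+T_\sigma/2$. The functions $\psi\pm\sigma_t$ are suprema of affine functions with slopes $a\in[-R,R]$, and each $ag+Rv$ is convex. Hence $\psi(g)+Rv\pm\sigma_t(g)$ are convex.

Passing from $g$ to $\sigma_t(g)/c$ thus replaces a Lipschitz bound $C_1$ for $v$ by $(T_\sigma/2+RC_1)/c$. These bounds stay bounded because $R<c$. Absolutely convex combinations preserve them. ∎

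#### C.2.2 Removing the coarse part

For a matrix $0\preceq\Sigma\preceq I$, write $|u|_\Sigma^2=u^T\Sigma u/n$.

**Lemma 10.** *There is a constant $A$ with the following property. For $0<b\le1$ and $0<\tau\le1/2$, there is a matrix $0\preceq\Sigma\preceq I$ that annihilates affine functions and satisfies:*

*(a) $\operatorname{tr}(I-\Sigma)\le\tau^{-A}b^{-d/s}$.*

*(b) $|f|_\Sigma^2\le C\tau^3b\,\|f\|_{\max}$ for all $f\in\mathcal H$.*

*(c) If $\sigma$ is saturating, then for all $f\in\mathcal H$, $0<t\le1/b$ and $u\in\mathbb R^n$,*
$$|\sigma'(tf)\,u|_\Sigma\le L_\sigma|u|_\Sigma+C\tau\|u\|_{\max}.$$

*Proof.* Let $h=(\tau^3b)^{1/s}$. For a partition $\pi$ of the sample, let $P_\pi$ be the orthogonal projection onto the vectors that are affine in $x$ on each cell. Let $M_\pi$ denote averaging over cells. We take $\Sigma=\mathbb E(I-P_\pi)$ for a random partition with at most $Ch^{-d}\tau^{-2(d+1)}$ cells. This gives (a).

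If $s=1$, partition by cubes of side $h$. Then $|f|_\Sigma\le\min(Ch,\|f\|_{\max})$, which gives (b).

Let $s=2$. Consider two families of losses of a partition:
$$\frac{\|(I-P_\pi)f\|_n^2}{h^2\|f\|_{\max}}\qquad\text{and}\qquad\frac{\|(I-M_\pi)\sigma'(tf)\|_n^2}{\tau^2}.$$
Here $f\in\mathcal H$ and $t\le1/b$. The first family omits functions that vanish on the sample, and the second is used only for saturating $\sigma$.

It suffices to find a random partition for which every loss has expectation at most $C$. This gives (b) directly. For (c), put $w=\sigma'(tf)$. Multiplication by $M_\pi w$ commutes with $P_\pi$, so
$$\|(I-P_\pi)(wu)\|_n\le L_\sigma\|(I-P_\pi)u\|_n+\|w-M_\pi w\|_n\|u\|_{\max}.$$
Taking $L^2$ norms over $\pi$ gives (c).

There are finitely many partitions. By compactness and the minimax theorem, we may therefore fix a finitely supported distribution on the losses and look for a single partition with mean loss at most $C$. For the rest of the proof, $\mathbb E$ refers to this distribution.

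**(1) Affine approximation.** For each $f$, take $v$ from Lemma 9 and subgradients $p_\pm(x)$ of $v\pm f$ at the sample points. Let $p=(p_++p_-)/2$ and $\bar p=\mathbb Ep$. Group the sample points according to the cube of side $h$ that contains $x+\bar p(x)$. There are at most $Ch^{-d}$ groups.

In each group, fix a point $y$ and set
$$\ell_f(x)=f(y)+\tfrac12\big(p_+(y)-p_-(y)\big)^T(x-y).$$
At $x$, the excess of $v\pm f$ over its tangent at $y$ lies between $0$ and $(p_\pm(x)-p_\pm(y))^T(x-y)$. So for every $x$ in the group,
$$\mathbb E|f(x)-\ell_f(x)|\le(\bar p(x)-\bar p(y))^T(x-y)\le\tfrac14\|x+\bar p(x)-y-\bar p(y)\|_2^2\le dh^2. \tag{4}$$

**(2) The first family.** In each group, choose points spanning a simplex of maximal volume in the affine hull of the group. By Cramer's rule, all points of the group have barycentric coordinates in $[-1,1]$. Let $\bar f$ be the affine interpolant of $f$ at the vertices.

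On the group, $|f-\bar f|\le(d+2)\|f\|_{\max}$. Interpolation reproduces $\ell_f$, so (4) also gives $\mathbb E|f(x)-\bar f(x)|\le(d+2)dh^2$. Since $\|(I-P_\pi)f\|_n\le\|f-\bar f\|_n$, the first family contributes at most $C$ to the mean loss. This remains true after any refinement of the groups.

**(3) The second family.** By (4), and since $th^2\le\tau^3$,
$$\mathbb E|\sigma'(tf(x))-\sigma'(t\ell_f(x))|\le C\tau^3 .$$
Moreover, $\sigma'(z)=\int\mathbf 1_{z>a}\,d\sigma'(a)$. Thus $\mathbb E|\sigma'(t\ell_f(x))-\sigma'(t\ell_f(x'))|$ is at most the mass of the halfspaces separating $x$ from $x'$, for a measure on halfspaces of total mass at most $T_\sigma$.

The sets $\{w\in\mathbb R^{d+1}:w^T\tilde x>0\}$, indexed by $x$, have VC dimension at most $d+1$. By (F4), each group splits into $C\tau^{-2(d+1)}$ cells within which this mass is at most $C\tau^2$. Since $\sigma'$ is bounded, any $x,x'$ in one cell satisfy
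$$\mathbb E|\sigma'(tf(x))-\sigma'(tf(x'))|^2\le C\tau^2 .$$
The second family therefore also contributes at most $C$. ∎

#### C.2.3 The effect of one layer

Let $n$ be large. Set $\tau=(\ln n)^{-\beta-2}$ if $\kappa>1$, and $\tau=e^{-\sqrt{\ln n}}$ if $\kappa=1$. Define
$$b_0=1,\qquad b_{i+1}=\tau^{A+4}b_i^{\kappa},\qquad a_i=\tau^{-2}b_i,\qquad k_i=\tau^{-A}b_i^{-d/s},\qquad \zeta=\tau\ln^2n .$$
Then $a_{i+1}\sqrt{k_i}\le\tau^2$. Let $J$ be the largest index with $b_{J+1}\ge n^{-1/5}$. Solving the recursion gives
$$J\ge(1-o(1))\frac{\ln\ln n}{\ln\kappa}\quad(\kappa>1),\qquad J\ge\frac{\sqrt{\ln n}}C\quad(\kappa=1). \tag{5}$$

Let $\Sigma_i$ be the matrix of Lemma 10 for $b=b_i$, and write $|\cdot|_i$ for its seminorm. Put
$$Z_i(f)=n^{-1/2}\xi^T\Sigma_i^{1/2}f,\qquad G_i(S)=\mathbb E\sup_{f\in S}Z_i(f).$$
By (F1), $G_i(\mathcal H)\le G_*$. By Lemma 10(b), the variance of $Z_i$ on $\mathcal H$ is at most $C\tau^2$.

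**Lemma 11.** *Let $1\le i\le J$. For nonempty sets $S\subset\mathcal H$ and $T\subset(0,\infty)$, put $S'=\{\sigma_t(g):t\in T,\ g\in S\}$. Then*
$$G_i(S')\le|m_\sigma|G_i(S)+(1+\eta)^2r_\sigma G_{i-1}(S)+C\zeta. \tag{6}$$
*Suppose that $\sigma$ is saturating, and that either $1/t<b_{i+1}$ for all $t\in T$ or $1/t\ge b_i$ for all $t\in T$. Then*
$$G_i(S')\le(1+\eta)^2L_\sigma G_i(S)+C\zeta. \tag{7}$$

*Proof.* For $0\le j\le J$, let $\Pi_j$ be the spectral projection of $\Sigma_j$ onto the eigenvalues below $(1+\eta)^{-2}$. Its rank is at most $Ck_j$, and
$$\|u\|_n\le(1+\eta)|u|_j+\|\Pi_ju\|_n .$$
On $T\times S$, define
$$\rho_j=\tau D+\min\{a_{j+1},\ e+\|\Pi_j(g-g')\|_n\}.$$
Lemma 9 and the volume bound in the range of $\Pi_j$ give
$$\mathcal I(\rho_j)\le C\Big(\tau\ln^2n+\sqrt{a_{j+1}}+a_{j+1}\sqrt{k_j\ln n}\Big)\le C\zeta .$$
Suppose that, for a fixed $m$, the functions $\phi_t(z)=\sigma_t(z)-mz$ are $R$-Lipschitz. Whenever $D\le a_{j+1}$, we then have
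$$\|\phi_t(g)-\phi_{t'}(g')\|_n\le(1+\eta)R\,|g-g'|_j+C\rho_j. \tag{8}$$
The difference $\phi_t(g)-\phi_{t'}(g')$ lies in $C\mathcal H$ and has maximum norm at most $CD$. So whenever $D\ge\tau b_i$, Lemma 10(b) gives
$$|\phi_t(g)-\phi_{t'}(g')|_i\le C\tau D. \tag{9}$$

For (6), take $m=m_\sigma$ and $R=r_\sigma$. Use (8) with $j=i-1$ when $D\le a_i$, and use (9) otherwise. For all pairs we obtain
$$|\phi_t(g)-\phi_{t'}(g')|_i\le(1+\eta)r_\sigma|g-g'|_{i-1}+C\rho_{i-1}.$$
Apply Lemma 8, and add the contribution $|m_\sigma|G_i(S)$ of the linear part.

For (7), take $m=0$ and $R=L_\sigma$. By Lemma 8, it suffices to show that
$$|\sigma_t(g)-\sigma_{t'}(g')|_i\le(1+\eta)L_\sigma|g-g'|_i+C(\rho_{i-1}+\rho_i). \tag{10}$$

Suppose $1/t,1/t'<b_{i+1}$. If $D\le a_{i+1}$, use (8) with $j=i$. Otherwise, since $\sigma$ is bounded, the left side of (10) is at most $Cb_{i+1}\le C\tau D$.

Suppose $1/t,1/t'\ge b_i$. If $D\ge\tau b_i$, use (9). Otherwise, Taylor's formula gives
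$$\big\|\sigma_t(g)-\sigma_{t'}(g')-\sigma'(tg)(g-g')\big\|_{\max}\le CtD^2+e\le C\rho_{i-1},$$
and (10) follows from Lemma 10(c). ∎

#### C.2.4 Iteration over the layers

We claim that for small $\eta$,
$$G_J(\mathcal H)\le Cq^J+C\zeta,\qquad q=(1+\eta)^2\cdot\begin{cases}r_\sigma/c,&\sigma\text{ saturating},\\ r_\sigma/(c-|m_\sigma|),&\text{otherwise}.\end{cases} \tag{11}$$

**(1) Activations that are not saturating.** The process $Z_i$ is linear and vanishes on $K_0$. Apply (6) with $S=\mathcal H$, and use (F2) for the two signs of a neuron. This gives
$$c\,G_i(\mathcal H)\le|m_\sigma|G_i(\mathcal H)+(1+\eta)^2r_\sigma G_{i-1}(\mathcal H)+C\zeta .$$
Since $q<1$ for small $\eta$, (11) follows.

**(2) Saturating activations.** Choose $\eta$ so that $p=(1+\eta)^2L_\sigma/c<1/2$. Note that $q\le p$.

Regard the members of $\mathcal H_l$ as formal expressions, and assign labels $u_0,\dots,u_J$ to each of them. Always set $u_0=G_*$. For $i\ge1$, set $u_i=0$ on $K_0$, set $u_i(\sum_k\alpha_kf_k)=\sum_k|\alpha_k|u_i(f_k)$, and set
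$$u_i(\sigma_t(g)/c)=p\,u_i(g)+q\,\mathbf 1\{b_{i+1}\le1/t<b_i\}\,u_{i-1}(g).$$
For a given $t$, the indicator is nonzero for at most one index. Call this index $i^*$.

We first show by induction on expressions that
$$\Phi_j:=\sum_{i=j}^Jp^{\,i-j}q^{-i}u_i\le2G_*\qquad(0\le j\le J). \tag{12}$$
Let $j\ge1$. The bound holds on $K_0$ and passes to absolutely convex combinations. For $f=\sigma_t(g)/c$ there are three cases.

- If $i^*=j$, then $\Phi_j(f)=\Phi_{j-1}(g)$.
- If $i^*>j$, then $\Phi_j(f)\le p\,\Phi_j(g)+p\,\Phi_{i^*-1}(g)$.
- Otherwise, $\Phi_j(f)=p\,\Phi_j(g)$.

In each case $\Phi_j(f)\le2G_*$. Finally, $\Phi_0=G_*+p\,\Phi_1\le2G_*$. This proves (12), and in particular $u_i\le2G_*q^i$.

Next we show that the labels control the processes $Z_i$. Let
$$E_l=\max_{0\le i\le J}\mathbb E\sup_{f\in\mathcal H_l}\big(Z_i(f)-u_i(f)\big).$$
Then $E_0=0$ and $E_l\ge0$, and the term $i=0$ is never positive.

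Fix $i\ge1$. The supremum over $\mathcal H_{l+1}$ is at most the larger of zero and the supremum over the neurons $\pm\sigma_t(g)/c$ with $g\in\mathcal H_l$. Sort these neurons by their sign, by whether $1/t$ lies below, in or above $[b_{i+1},b_i)$, and by the values of $u_i(g)$ and $u_{i-1}(g)$ rounded down to multiples of $\tau$. There are at most $C\tau^{-2}$ classes.

Consider a class with inner expressions $S$ and rounded values $v,v'$. By the definition of $E_l$,
$$G_i(S)\le v+\tau+E_l,\qquad G_{i-1}(S)\le v'+\tau+E_l .$$
In the middle range of $t$, the label $u_i$ of each neuron is at least $pv+qv'$, and we apply (6). In the other two ranges it is at least $pv$, and we apply (7). In all cases, the expected supremum of $Z_i-u_i$ over the class is at most $(p+q)E_l+C\zeta$.

By (F2), taking the maximum over the classes and zero adds at most $C\tau\sqrt{\ln(C/\tau)}\le C\zeta$. Hence $E_{l+1}\le2pE_l+C\zeta$, and so $E_l\le C\zeta$ for all $l$. Together with $u_J\le2G_*q^J$, this proves (11).

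**(3) Final bound.** A standard Gaussian vector has the same law as $\Sigma_J^{1/2}\xi+(I-\Sigma_J)^{1/2}\xi'$, where $\xi$ and $\xi'$ are independent and standard. Applying Cauchy–Schwarz to the second term gives
$$G\big(\{f\in\mathcal K:\|f\|_n\le n^{-1/5}\}\big)\le B\,G_J(\mathcal H)+n^{-1/5}\sqrt{k_J}\le Cq^J+C\zeta .$$
Insert (5) and the choice of $\tau$. Since $\eta$ is arbitrarily small, the bounds on $\omega_n$ follow. The bound $G(\mathcal K)\le BG_*$ follows from Lemma 9. ∎

### C.3 Proof of Theorem 7

**(i)** Put $\delta=n^{-1/5}$ and $\mathcal K_\mu=\{f\in\mathcal K:\|f\|_{L^2(\mu)}\le\delta/2\}$. We have $\lambda=o(\delta^2)$, and Proposition 5 gives $\omega_n/\sqrt n=o(\lambda)$. The following three events have probability tending to one, uniformly in $\mu$.

1. $\langle\varepsilon,f\rangle_n\le\lambda/4$ for all $f\in\mathcal K$ with $\|f\|_n\le\delta$. This follows from Markov's inequality.
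2. $\big|\|f\|_{L^2(\mu)}^2-\|f\|_n^2\big|\le\delta^2/8$ on $\mathcal K$. By (F5) and Markov's inequality, this fails with probability $O(n^{-1/10})$.
3. $\big|\|f\|_{L^2(\mu)}^2-\|f\|_n^2\big|\le\lambda$ on $\mathcal K_\mu$. On the second event, members of $\mathcal K_\mu$ have empirical norm at most $\delta$. So $\mathbb E\,G(\mathcal K_\mu)\le\omega_n+Cn^{-1/10}$, and (F5) applies again.

Assume all three events hold, and let $\Delta=f(\cdot;\hat\theta_n)-f^*$. The target is a uniform limit of networks of norm at most one, so
$$\tfrac12\|\Delta\|_n^2+\lambda\|\hat\theta_n\|\le\langle\varepsilon,\Delta\rangle_n+2\lambda .$$
The first event and homogeneity give
$$\langle\varepsilon,\Delta\rangle_n\le\frac\lambda4\Big(\|\Delta\|_{\mathcal K}+\frac{\|\Delta\|_n}{\delta}\Big)\le\frac\lambda4\|\Delta\|_{\mathcal K}+\frac14\|\Delta\|_n^2+\frac{\lambda^2}{16\delta^2}.$$
Since $\|\hat\theta_n\|\ge\|\Delta\|_{\mathcal K}-1$, for large $n$ we get
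$$\tfrac14\|\Delta\|_n^2+\tfrac34\lambda\|\Delta\|_{\mathcal K}\le4\lambda .$$
Thus $\|\Delta\|_n^2\le16\lambda$ and $\Delta/6\in\mathcal K$. The second event puts $\Delta/6$ in $\mathcal K_\mu$. The third then gives $\|\Delta\|_{L^2(\mu)}^2\le52\lambda$.

**(ii)** Take the least $j$ with $k=2^{dj}\ge\sqrt n(\ln n)^{-\beta}$, and put $a=k^{-1/2}j^{-\beta-\eta/4}$. For large $n$, the functions of Proposition 4 multiplied by $a$ lie in $\mathcal K$. They are bounded by $a$, and they realize at least half of the sign patterns on the $k'\ge k/3$ good cubes.

A Hamming ball of radius $k'/4$ contains at most $2^{k'}e^{-k'/8}$ patterns. A greedy choice therefore gives at least $e^{k'/8}/2$ of these functions whose patterns differ pairwise on at least $k'/4$ good cubes. Their squared distances in $L^2(\mu)$ are at least
$$a^2/C\ \ge\ n^{-1/2}(\ln n)^{-\beta-\eta/2}/C'.$$
The divergences between the corresponding laws of the data are at most $2na^2=O(k(\ln n)^{-\eta/2})=o(k)$. By (F6), the worst-case error probability of every test among them tends to one.

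For large $n$, an estimate with squared error below $n^{-1/2}(\ln n)^{-\beta-\eta}$ identifies the true function as the nearest one in this family. This proves (ii). ∎
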